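# When Eigenvector Geometry Forces Criticality: A Polygon Criterion for Independent Random Matrices with Fixed Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Products of stable matrices can grow when their eigenvectors are not orthogonal. We determine when this effect is unavoidable. Consider i.i.d. $N\times N$ matrices, all similar to one invertible diagonal matrix whose eigenvalue moduli have maximum $\rho$ and geometric mean $\bar\rho$. The law of the eigenvectors is arbitrary, except that their condition number satisfies $\mathbb E\ln\kappa<\infty$. Let $K$ be the infimum of $\mathbb E\min(\ln^2\kappa,\ln\kappa)$ over deterministic changes of coordinates. If the spectrum contains no regular polygon centered at the origin (a pair $\pm\lambda$ counts as one), we prove that the Lyapunov exponent satisfies
$$\ln\bar\rho+cK\le\gamma\le\ln\rho+CK,$$
with positive constants depending only on $N$ and the spectrum. For every other spectrum, $K$ can be arbitrarily large while $\gamma=\ln\rho$. We prove corresponding bounds for all moment exponents of positive order, which control the tail exponent of the associated Kesten process. The lower bound on $\gamma$ comes from the Monge–Ampère energy on complex projective space and needs no irreducibility, density or isotropy assumption.

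---

Random multiplication combined with reinjection is a standard source of power laws [1]. Two numbers describe such a process: the Lyapunov exponent, which decides stability, and the tail exponent, which measures the stationary fluctuations. In one dimension both are read off from the modulus of the multiplier.

In higher dimension the eigenvalues do not suffice. Troude and Sornette [2] proposed that non-orthogonal eigenvectors give a generic route to criticality, even when every matrix is spectrally stable. They derived the upper bound $\gamma\le\ln\rho+\mathbb E\ln\kappa$, and supported an increase of this size by a leading-term approximation and by simulations at fixed spectrum. To show that amplification must occur, one needs a lower bound.

We prove such a bound in every dimension, uniformly over the law of the eigenvectors. It requires two changes to $\mathbb E\ln\kappa$: the condition number is measured in the best fixed coordinates, and small values of $\ln\kappa$ enter quadratically. Exactly one obstruction then remains, namely a regular polygon among the eigenvalues. For every other invertible stable spectrum, enough non-normality in this sense destabilizes the system, however the eigenvectors are distributed.

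Transient non-normal growth is classical in fluid mechanics [3]. For random products, Furstenberg's theorem [4] gives a qualitative criterion for $\gamma>\ln\bar\rho$, and Ledrappier [5] bounds the exponents through the entropy of a stationary measure, which is usually unknown. Explicit results are available for $2\times2$ products averaged over rotations [6], for weak disorder [7], and for smooth or hypoelliptic noise [8,9]. Other lower bounds come from trace inequalities [10]. Closest in form to ours is the work of Breuillard and Fujiwara [11], who compare the *worst-case* growth of products with the least displacement of a point in a symmetric space. We obtain a comparison of this kind for *typical* growth. We know of no earlier two-sided estimate that is uniform over all laws on a conjugacy class in arbitrary dimension.

*Kesten formalism at fixed spectrum.* Fix an invertible complex diagonal matrix $\Lambda$ of size $N\ge2$, and put
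$$\rho=\max_i|\lambda_i|,\qquad \bar\rho=|\det\Lambda|^{1/N}.$$
Let $\mathcal C$ be the set of matrices similar to $\Lambda$. Real matrices are included as a special case. For $A\in\mathcal C$, define
$$\kappa(A)=\min\{\|P\|\|P^{-1}\|:A=P\Lambda P^{-1}\},\qquad L(A)=\ln\kappa(A).$$
We study $x_{t+1}=A_tx_t+\eta_t$, where the $A_t$ are independent copies of a random $A\in\mathcal C$ with $\mathbb EL(A)<\infty$. With $\Pi_t=A_t\cdots A_1$, set
$$\gamma=\gamma_0=\lim_{t\to\infty}\frac1t\mathbb E\ln\|\Pi_t\|,\qquad \gamma_s=\lim_{t\to\infty}\frac1{st}\ln\mathbb E\|\Pi_t\|^s\quad(s>0).$$
The function $s\mapsto\gamma_s$ is nondecreasing and may equal $+\infty$. When $\gamma<0$, the tail exponent is
$$\alpha=\sup\{s\ge0:\gamma_s<0\}.$$
Under Kesten's hypotheses [1], this is the exponent of the Pareto tail of the stationary state. We do not need those hypotheses to estimate $\alpha$.

*Intrinsic non-normality.* The exponents are unchanged by a fixed conjugation $A_t\mapsto GA_tG^{-1}$, but $\kappa$ is not. For example, triangular matrices with a fixed diagonal have $\gamma=\ln\rho$, however large $\mathbb E\ln\kappa$ is. We therefore define
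$$K=\inf_{G\in GL_N(\mathbb C)}\mathbb E\,f\big(L(GAG^{-1})\big),\qquad f(x)=\min(x^2,x).$$
For the moments, put $f_s(x)=\min((1+s)x^2,x)$. For $b>0$, let $K_0(b)=bK$ and
$$K_s(b)=\inf_G\frac1s\ln\mathbb E\exp\Big(sb\,f_s\big(L(GAG^{-1})\big)\Big)\qquad(s>0).$$
These quantities involve the eigenvectors of a single matrix and no products.

*The polygon criterion.* Call $\Lambda$ **resonant** if, for some $z$ and some integer $q\ge2$, all the numbers $ze^{2\pi ij/q}$, $0\le j<q$, are eigenvalues. Generic spectra are non-resonant. So is every spectrum in an open half-plane bounded by a line through the origin.

**Theorem 1.** *There are constants $c,C>0$, depending only on $\Lambda/\bar\rho$, such that (a) and (b) hold for every law on $\mathcal C$ with $\mathbb EL(A)<\infty$.*

*(a) For all $s\ge0$, $\ \gamma_s\le\ln\rho+K_s(C)$.*

*(b) For all $s\ge1$, $\ \gamma_s\ge\ln\bar\rho+K_s(c)$. If $\Lambda$ is non-resonant, this holds for all $s\ge0$, and in particular*
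$$\ln\bar\rho+cK\le\gamma\le\ln\rho+CK.\tag{1}$$

*(c) If $\Lambda$ is resonant, there are two-point laws on $\mathcal C$ with $\gamma=\ln\rho$ and $K$ arbitrarily large.*

Parts (a) and (b) are proved after the references. The theorem has the following immediate consequence.

**Corollary 2.** *Let $\rho<1$. There is a threshold $K_*$ such that every law with $K>K_*$ has $\gamma>0$ if and only if $\Lambda$ is non-resonant.*

When the eigenvalues are non-resonant and have a common modulus, (1) determines $\gamma-\ln\rho$ up to a constant factor, at every strength of non-normality.

*Resonant spectra: cancellation of amplification.* We prove (c). Suppose the spectrum contains the polygon $\{ze^{2\pi ij/q}\}$. Let $S$ be the cyclic shift $e_i\mapsto e_{i+1}$ of $\mathbb C^q$, and let the diagonal matrix $\Lambda'$ carry the remaining eigenvalues. Choose with equal probability
$$A^{(0)}=zS\oplus\Lambda',\qquad A^{(1)}=TA^{(0)}T^{-1},\qquad T=\operatorname{diag}(e^b,1,\dots,1).$$
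Apart from the factor $z$, a basis vector moving around the cycle gains $e^b$ with probability $1/2$ on arriving at $e_1$. It gains $e^{-b}$ with probability $1/2$ on leaving. By the law of large numbers the first block has exponent $\ln|z|$, so $\gamma=\ln\rho$.

However, $A^{(1)}(A^{(0)})^{-1}$ has the eigenvalue $e^b$. Hence, for every $G$,
$$e^b\le\frac{\rho}{\min_i|\lambda_i|}\,\kappa(GA^{(1)}G^{-1})\,\kappa(GA^{(0)}G^{-1}),$$
and $K\to\infty$ as $b\to\infty$. ∎

*Near-critical tail exponent.* Theorem 1 also bounds the tail exponent when the eigenvalue moduli contribute no fluctuations.

**Corollary 3.** *Let $\Lambda$ be non-resonant, with all eigenvalues of modulus $e^{-\beta}<1$. There are $c',C'>0$, depending only on $e^\beta\Lambda$, with the following property. If $\gamma<0$, $\beta^2\le c'K$, and $\ln\kappa\le\ell$ almost surely, then*
$$c'\,\frac{\beta}{\ell^2}\le1+\alpha\le C'\,\frac{\beta}{K}.$$

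*Proof.* Part (a) gives $\gamma_s\le-\beta+C(1+s)\ell^2$, which implies the first inequality. For the second, $e^{csf_s(x)}\ge1+c_1s^2x^2$ with $c_1=\min(c,c^2/2)$. Part (b) therefore gives
$$s\gamma_s\ge-s\beta+\ln(1+c_1s^2K).$$
If $9\beta^2\le c_1K$, the right side is positive at $s=3\beta/(c_1K)$, so $\alpha\le3\beta/(c_1K)$. Finally, $\gamma<0$ and (1) give $1<\beta/(cK)$. ∎

In this regime, if $K$ is comparable to $\ell^2$, then $1+\alpha$ is comparable to $|\ln\rho|/K$. The scale is set by a second moment of $\ln\kappa$, and no fluctuation of $\kappa$ itself is required.

*Application to isotropic ensembles.* If the law of $A$ is invariant under unitary or orthogonal conjugation, changing coordinates gains at most a constant factor:
$$c\,\mathbb Ef(\ln\kappa)\le K\le\mathbb Ef(\ln\kappa).\tag{2}$$
This is proved at the end of Section E. The simulations of [2] use such a law with a fixed positive spectrum, which is non-resonant. Both bounds in (1) then have the quadratic-to-linear crossover observed there.

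*Polymer stretching in renewing flows.* A linear polymer with relaxation time $\tau$, in an incompressible flow whose gradient is redrawn independently at intervals $\delta$, has
$$A_t=e^{-\delta/\tau}\exp(\delta\nabla v_t).$$
Suppose $\nabla v_t$ is diagonalizable with fixed eigenvalues, whose imaginary parts are smaller than $\pi/(2\delta)$ in absolute value. The spectrum of $A_t$ is then non-resonant, and $\bar\rho=e^{-\delta/\tau}$. By (1), the polymer stretches exponentially whenever $\delta/\tau<cK$. If the eigenvalues of the gradient are purely imaginary, the coil–stretch threshold satisfies $cK\le\delta/\tau_c\le CK$.

*Scope.* The constants are not explicit and depend on $N$, so we make no claim about large dimension. For unequal eigenvalue moduli, the two sides of (1) also differ by $\ln(\rho/\bar\rho)$. Temporal correlations are not covered.

## Mathematical tools: proof of the bounds

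We rescale so that $\bar\rho=1$, and assume that $\Lambda$ is not scalar, since otherwise the theorem is trivial. Unless indicated, constants depend only on $\Lambda$, not on $s$ or on the law. They may change from line to line.

### A. Elementary estimates

Write $\mathbb P=\mathbb{CP}^{N-1}$. For invertible $B$, define $w_B(v)=\ln(|Bv|/|v|)$ on $\mathbb P$. We use three simple facts.

- For any function $p$ on the spectrum, $\|p(A)\|\le e^{L(A)}\max_i|p(\lambda_i)|$.
- For $a\ge1$, $f_s(ax)\le a^2f_s(x)$.
- If a probability $\nu$ on $\mathbb P$ has bounded density, then
$$\int w_B\,d\nu\ge\ln\|B\|-C_\nu,\tag{3}$$
where $C_\nu$ depends only on $N$ and the density bound. Indeed, $|Bv|\ge\|B\||\langle v,e\rangle|$ for some unit vector $e$.

#### The unitary companion

For each modulus $r$ occurring in the spectrum, choose $z_r$ with $|z_r|=r$. Put $\theta_i=\lambda_i/z_{|\lambda_i|}$ and $\Theta=\operatorname{diag}(\theta_i)$. Choose the arguments of the $z_r$ so that $\theta_i/\theta_j$ is not a root of unity when $|\lambda_i|\ne|\lambda_j|$. Then $\Theta$ is unitary and has the same eigenspaces as $\Lambda$. It is non-resonant if $\Lambda$ is.

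For $A=P\Lambda P^{-1}$, set $\tilde A=P\Theta P^{-1}$, so that $L(\tilde A)=L(A)$. Let $V_r$ be the sum of the eigenspaces of $A$ of modulus $r$, and $E_r$ its spectral projection. Then $A=z_r\tilde A$ on $V_r$.

**Lemma 4.** *For $A\in\mathcal C$ and $L=L(A)$,*
$$L\le C\ln\|A\|,\qquad L\le C\ln\|\tilde A\|,\qquad\|A\tilde A^{-1}\|\le\rho\,e^{Cf(L)}.$$

*Proof.* Put $d=\ln\|A\|\ge0$. The eigenprojections $R_j$ of $A$ are fixed polynomials in $A$. The eigenspaces are orthogonal for the form $H=\sum R_j^*R_j$, so $\kappa^2\le\|H\|\|H^{-1}\|$. Since $I/N\le H\le Ce^{2Nd}I$, the first bound holds when $d$ is bounded away from zero.

For small $d$, the matrix $A$ is within $O(d)$ of a unitary matrix, because $|\det A|=1$. Hence $[R_j,R_j^*]=O(d)$. In a suitable orthonormal basis,
$$R_j=\begin{pmatrix}I&B_j\\0&0\end{pmatrix},$$
and the commutator has upper right block $-B_j$. Thus $R_j^*=R_j+O(d)$ and $H=I+O(d)$. This proves the first bound, and the same argument proves the second.

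For the third, let $B=A\tilde A^{-1}/z_\rho=\sum_r(z_r/z_\rho)E_r$. Since $\|B\|\le e^L$, we need only treat small $L$ and at least two moduli. Relative to $V_\rho\oplus V_\rho^\perp$, write
$$B=\begin{pmatrix}I&B'\\0&B''\end{pmatrix}.$$
The block $B''$ is a compression of $B(I-E_\rho)$, so $\|B''\|\le r_0<1$ for small $L$. The matrix $B$ is within $O(L)$ of a normal matrix, and the upper right block of $[B,B^*]$ is $B'(B''^*-I)$. Hence $B'=O(L)$, and
$$|B(x,y)|^2\le(|x|+CL|y|)^2+r_0^2|y|^2\le(1+C'L^2)(|x|^2+|y|^2).\qquad∎$$

### B. The Monge–Ampère energy

A *gauge* is a continuous plurisubharmonic function $u$ on $\mathbb C^N\setminus\{0\}$ satisfying $u(zv)=u(v)+\ln|z|$. The logarithm of any complex norm is a gauge. Differences of gauges are functions on $\mathbb P$. Every gauge is a uniform limit of smooth gauges: average $u\circ B$ against a smooth density on $GL_N(\mathbb C)$ concentrated near $I$.

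Put $n=N-1$ and $dd^c=\frac i\pi\partial\bar\partial$. A smooth gauge defines a closed semipositive form $\omega_u=dd^cu$ on $\mathbb P$. Any wedge product of $n$ such forms is a probability measure. The Aubin–Mabuchi energy
$$\mathcal E(u',u)=\sum_{j=0}^n\int(u'-u)\,\omega_{u'}^j\wedge\omega_u^{n-j}$$
satisfies the cocycle identity $\mathcal E(u'',u)=\mathcal E(u'',u')+\mathcal E(u',u)$ [12].

For a smooth real function $w$ on $\mathbb P$, define
$$[w]^2=\sup_S\int dw\wedge d^cw\wedge S,$$
where $S$ ranges over products of $n-1$ forms of smooth gauges. This seminorm is invariant under $GL_N(\mathbb C)$. It satisfies
$$[w]\le C\operatorname{Lip}(w),\qquad [u_1-u_2]^2\le2\sup|u_1-u_2|\tag{4}$$
for smooth gauges $u_1,u_2$, where distances on $\mathbb P$ are Fubini–Study distances. The first bound follows from $dw\wedge d^cw\le C\operatorname{Lip}(w)^2\omega_{\ln|\cdot|}$. For the second, integration by parts gives $\int(u_1-u_2)(\omega_{u_2}-\omega_{u_1})\wedge S$.

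Fix a smooth gauge $u$, and put
$$\nu=\omega_u^n,\qquad D(A)=\int(u\circ A-u)\,d\nu.$$
The next lemma says that a matrix which moves $\nu$ must increase $u$ on average. Its Cauchy–Schwarz step is standard in pluripotential theory [13].

**Lemma 5.** *If $|\det A|=1$, then $D(A)\ge0$. For all smooth $w$ and integers $k\ge0$,*
$$\Big|\int(w-w\circ A^{-k})\,d\nu\Big|\le kN\,[w]\sqrt{D(A)}.\tag{5}$$

*Proof.* The energy is unchanged when both arguments are composed with the same matrix. By the cocycle identity, $A\mapsto\mathcal E(u\circ A,u)$ is therefore a homomorphism into $\mathbb R$. It vanishes on unit scalars and on the perfect group $SL_N(\mathbb C)$, hence whenever $|\det A|=1$.

Write $h=u\circ A-u$, $\omega=\omega_u$ and $\omega'=\omega_{u\circ A}$. Set
$$m_j=\int h\,\omega'^j\wedge\omega^{n-j},\qquad T_j=\omega'^j\wedge\omega^{n-1-j},\qquad T=\sum_{j<n}T_j.$$
We have just shown that $\sum_{j=0}^nm_j=0$. Integration by parts gives $m_j-m_{j+1}=\int dh\wedge d^ch\wedge T_j\ge0$. Therefore
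$$ND(A)=\sum_{j=0}^n(m_0-m_j)\ge m_0-m_n=\int dh\wedge d^ch\wedge T.$$
On the other hand,
$$\int(w-w\circ A^{-1})\,d\nu=\int w\,(\omega^n-\omega'^n)=\int dw\wedge d^ch\wedge T.$$
Cauchy–Schwarz gives (5) for $k=1$. The general case follows by telescoping and the invariance of $[w]$. ∎

### C. Balanced measures and the absence of polygons

For a probability $\nu$ on $\mathbb P$, put $F(B)=\int w_B\,d\nu$. Call $\nu$ *balanced* if $F(B)\ge0$ whenever $|\det B|=1$. This is the Kempf–Ness, or Tyler, normalization [14]. Since $w_B\circ B^{-1}=-w_{B^{-1}}$, a balanced measure satisfies
$$F(B)\le F(B)+F(B^{-1})=\int(w_B-w_B\circ B^{-1})\,d\nu\qquad(|\det B|=1).\tag{6}$$

**Lemma 6.** *Let $\Lambda$ be non-resonant. There are $k_0$ and $c_0>0$ such that, for every balanced $\nu$ and every $A\in\mathcal C$,*
$$\max_{0\le k\le k_0}F(\tilde A^k)\ge c_0f(L(A)).$$

*Proof.* For Hermitian $Y$, write $Y_k=\Theta^{-k}Y\Theta^k$. Let $Y^\natural$ be the orthogonal projection of $Y$ onto the matrices commuting with $\Theta$. Represent points of $\mathbb P$ by unit vectors, and put
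$$\operatorname{Var}_v(Y)=|Yv|^2-(v^*Yv)^2.$$
This is a nonnegative quadratic form in $Y$. It vanishes exactly when $v$ is an eigenvector of $Y$.

**Step 1: averaging weights.** Consider $\prod_\zeta(x-\zeta)$, where $\zeta$ ranges over the distinct ratios $\theta_i/\theta_j\ne1$. This polynomial is real and positive on $[0,\infty)$. By Pólya's theorem [15], its product with a high power of $1+x$ has strictly positive coefficients. Normalizing them gives $p_0,\dots,p_{k_0}>0$ with sum one and $\sum p_k\zeta^k=0$ for every $\zeta$. Hence
$$\sum_kp_kY_k=Y^\natural.$$
There are at most $k_0$ ratios, so by Vandermonde's determinant $Y_0,\dots,Y_{k_0}$ span all the $Y_k$, $k\in\mathbb Z$.

**Step 2: a variance bound.** Let $\nu'$ be a probability whose matrix $M=\int vv^*d\nu'$ satisfies $M^\natural\ge I/(2N)$. We claim that every Hermitian $Z$ with $Z^\natural=0$ satisfies
$$\sum_kp_k\int\operatorname{Var}_v(Z_k)\,d\nu'\ge c\|Z\|_F^2,\tag{7}$$
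where $\|\cdot\|_F$ is the Frobenius norm. The admissible pairs $(\nu',Z)$ with $\|Z\|_F=1$ form a compact set. It thus suffices to show that the left side is nonzero when $Z\ne0$.

Suppose it vanishes. Then each $v\in\operatorname{supp}\nu'$ belongs to a space
$$W_x=\{v:Z_kv=x_kv\text{ for all }k\in\mathbb Z\},\qquad x\in\mathbb R^{\mathbb Z}.$$
These spaces are mutually orthogonal, and $\Theta W_x=W_{\sigma x}$, where $\sigma$ is the shift. So $W_x\neq0$ forces $x$ to be periodic, say with least period $q$, and $\Theta$ permutes $q$ of these spaces cyclically. On their sum, $\Theta$ is similar to $e^{2\pi i/q}\Theta$. If $q\ge2$, its spectrum contains a regular polygon, which is excluded.

Thus $x$ is constant, and $\sum p_kZ_k=0$ forces $x=0$. So $\nu'$ is carried by $W_0$, a proper $\Theta$-invariant subspace. The orthogonal projection $R$ onto $W_0^\perp$ commutes with $\Theta$, and $\operatorname{tr}(M^\natural R)=\operatorname{tr}(MR)=0$. This contradicts $M^\natural\ge I/(2N)$ and proves (7).

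**Step 3: choice of eigenbasis.** Among matrices $Q$ with $|\det Q|=1$ and $Q\tilde AQ^{-1}=\Theta$, minimize
$$F(Q)+\frac{\psi}{2N},\qquad\text{where }\ \psi=\sqrt{1+\|Y\|_F^2},\quad Y=-\tfrac12\ln(QQ^*).$$
The minimum exists because $F\ge0$ and $\psi$ is proper. The matrix $Y$ is traceless, and $L(A)\le2\|Y\|_F$.

Let $\nu'=Q_*\nu$ and $M=\int vv^*d\nu'$. Vary $Q$ to $e^{\tau H}Q$, where $H$ is traceless, Hermitian and commutes with $\Theta$. The derivatives of $F$ and $\psi$ at $\tau=0$ are $\operatorname{tr}(MH)$ and $-\operatorname{tr}(YH)/\psi$. Consequently
$$M^\natural=\frac IN+\frac{Y^\natural}{2N\psi}\ge\frac I{2N}.\tag{8}$$

**Step 4: convexity.** For a unit vector $v$, let
$$g(\tau)=\tfrac12\ln(v^*e^{2\tau Y_k}v)-\tau v^*Y_kv.$$
This function is convex, with $g(0)=g'(0)=0$. Its second derivative is twice the variance of an exponential tilt of the spectral measure of $Y_k$ at $v$. For $0\le\tau\le1/\psi$ the tilt has density at least $e^{-4}$, so $g''\ge2e^{-4}\operatorname{Var}_v(Y_k)$. Hence
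$$g(1)\ge\psi\,g(1/\psi)\ge e^{-4}\operatorname{Var}_v(Y_k)/\psi.$$

Now $F(\tilde A^k)-F(Q)=\frac12\int\ln(v^*e^{2Y_k}v)\,d\nu'$, and $F(Q)\ge0$. Put $Z=Y-Y^\natural$. Since $\sum p_kZ_k=0$, we have $\sum p_k\operatorname{Var}_v(Y_k)\ge\sum p_k\operatorname{Var}_v(Z_k)$. Using (7) and (8),
$$\sum_kp_kF(\tilde A^k)\ge\operatorname{tr}(MY^\natural)+\frac{c\|Z\|_F^2}\psi=\frac{\|Y^\natural\|_F^2}{2N\psi}+\frac{c\|Z\|_F^2}{\psi}\ge c_0f(L(A)).\qquad∎$$

**Proposition 7.** *Let $\Lambda$ be non-resonant. For every smooth gauge $u$ there is $G$ such that*
$$D(A)\ge c\,f\big(L(GAG^{-1})\big)\qquad\text{for all }A\in\mathcal C.$$
*The constant $c>0$ does not depend on $u$.*

*Proof.* Take $\nu=\omega_u^n$. By (3), $F$ attains its minimum on $\{|\det|=1\}$ at some $G$. Replace $u$ by $u\circ G^{-1}$ and $A$ by $GAG^{-1}$. This preserves $D(A)$ and makes $\nu$ balanced. Write $L=L(A)$ and $D=D(A)$, and choose $k\le k_0$ with $F(\tilde A^k)\ge c_0f(L)$. We must transfer this estimate from $\tilde A$ to $A$.

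**Large $L$.** Choose $q\ge1$ such that each ratio $\lambda_i/\lambda_j$ that is a root of unity has order dividing $q$. Let $\mu_1,\dots,\mu_m$ be the distinct eigenvalues of $A^q$. No ratio of two different ones is a root of unity.

Given $v$, decompose $A^kv=\sum y_i$ into eigenvectors of $A^q$. Then $A^{k+qj}v=\sum_i\mu_i^jy_i$. Each $y_i$ lies in a single $V_r$, so $|\tilde A^kv|\le C\max_i|y_i|$.

Put $\varepsilon=c_0/4$. By Szemerédi's theorem [16], there is $J$ such that every subset of $\{0,\dots,J-1\}$ with more than $\varepsilon J$ elements contains an $m$-term arithmetic progression. On any such progression the matrix $(\mu_i^j)$ is invertible, by Vandermonde's determinant. There are finitely many progressions, so with a uniform $c>0$ each contains an index $j$ satisfying
$$|A^{k+qj}v|\ge c|\tilde A^kv|.$$
This inequality therefore fails for at most $\varepsilon J$ indices $j<J$. For those indices we still have $|A^{k+qj}v|\ge ce^{-L}|v|\ge ce^{-2L}|\tilde A^kv|$. Taking logarithms, averaging over $j$ and integrating gives
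$$\frac1J\sum_{j<J}F(A^{k+qj})\ge F(\tilde A^k)-2\varepsilon L-C.$$

Hence there is $L_0\ge1$ such that, when $L\ge L_0$, some $k'\le k_0+qJ$ has $F(A^{k'})\ge c_0L/4$. By (4), $[w_{A^{k'}}]^2\le CL$. Then (5) and (6) give $L\le C\sqrt{LD}$, that is, $D\ge cL$.

**Bounded $L$.** Suppose $0<L\le L_0$. Let $\delta(v)$ be the distance in $\mathbb P$ from $v$ to $\bigcup_r\mathbb P(V_r)$. We first show that
$$\int\delta\,d\nu\le C\sqrt D.\tag{9}$$
Take an eigenvector matrix $P$ with condition number $e^L$, and define
$$u_1(v)=\ln\sum_r|P^{-1}E_rv|,\qquad\pi_r(v)=e^{-u_1(v)}|P^{-1}E_rv|.$$
The function $w_1=u_1\circ A-u_1=\ln\sum_rr\pi_r$ is a difference of gauges, bounded by a constant. Moreover,
$$w_1-w_1\circ A^{-1}=\ln\Big(1+\sum_{r<r'}\pi_r\pi_{r'}\frac{(r-r')^2}{rr'}\Big)\ge c\,(1-\max_r\pi_r)\ge c'\delta.$$
Applying (4) and (5) to smooth approximations of $u_1$ proves (9).

Now take $w=w_{\tilde A^k}$. The singular values of $\tilde A^k$ lie in $[e^{-L},e^L]$, so $\operatorname{Lip}(w)\le CL$. The projective maps $A^{-k}$ and $\tilde A^{-k}$ have bounded Lipschitz constants and agree on each $\mathbb P(V_r)$. Therefore
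$$|w\circ A^{-k}-w\circ\tilde A^{-k}|\le CL\,\delta.$$
Combining (4), (5), (6) and (9),
$$cL^2\le F(\tilde A^k)\le\int(w-w\circ A^{-k})\,d\nu+CL\int\delta\,d\nu\le C'L\sqrt D.$$
Thus $D\ge cL^2$. ∎

### D. Proof of the lower bounds

Assume $\gamma_s<\infty$ and fix $\Gamma>\gamma_s$. We first construct an adapted gauge, as one does for extremal norms [17].

For $s=0$, choose $m$ with $\mathbb E\ln\|\Pi_m\|\le m\Gamma$, and put
$$u(v)=\frac1m\sum_{k=0}^{m-1}\mathbb E\ln|\Pi_kv|.$$
For $s>0$, choose $m$ with $\mathbb E\|\Pi_m\|^s\le e^{ms\Gamma}$, and put
$$u(v)=\frac1s\ln\sum_{k=0}^{m-1}e^{-ks\Gamma}\,\mathbb E|\Pi_kv|^s.$$
Here $\mathbb E\|A\|^s<\infty$, by independence and $\|\Pi_m\|\ge\|A_m\|/\|\Pi_{m-1}^{-1}\|$.

In both cases $u$ is a gauge, since plurisubharmonic functions and log-plurisubharmonic functions are each preserved by positive averages. Telescoping gives, for every $v$, respectively
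$$\mathbb E[u(Av)-u(v)]\le\Gamma,\qquad\mathbb E\,e^{s(u(Av)-u(v))}\le e^{s\Gamma}.\tag{10}$$

#### Orders $0\le s<1$, non-resonant spectrum

After an arbitrarily small increase of $\Gamma$, we may take $u$ smooth. Integrate (10) against $\nu=\omega_u^n$. For $s=0$ this gives $\mathbb ED(A)\le\Gamma$. For $s>0$, Jensen's inequality gives $\mathbb Ee^{sD(A)}\le e^{s\Gamma}$. Proposition 7 and $f_s\le2f$ yield $K_s(c)\le\Gamma$. Let $\Gamma\downarrow\gamma_s$.

#### Orders $s\ge1$, any spectrum

Now $e^u$ is a complex norm. Let $\Omega$ be its unit ball, and let $\langle\cdot\rangle$ denote the uniform average over $\Omega$. Choose coordinates in which $\langle vv^*\rangle=I$. By John's ellipsoid theorem, $\Omega$ then lies between two Euclidean balls whose radii depend only on $N$.

For fixed $A$, put $y(v)=u(Av)-u(v)$. Polar coordinates and $|\det A|=1$ give
$$\langle e^{-2Ny}\rangle=1,\qquad\frac{\operatorname{vol}(\Omega\,\triangle\,A^{-1}\Omega)}{\operatorname{vol}\Omega}=2\langle1-e^{-2Ny_+}\rangle\le4N\langle y_+\rangle.$$
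In particular, $\langle y\rangle\ge0$.

We claim that $\langle y_+\rangle\ge c\ln\|A\|$. For large $\|A\|$ this follows from (3). For bounded $\|A\|$, both $\Omega$ and $A^{-1}\Omega$ lie in a fixed ball, and their covariance matrices are $I$ and $(A^*A)^{-1}$. Hence $\|(A^*A)^{-1}-I\|\le C\langle y_+\rangle$, which proves the claim.

By Lemma 4, $\langle y_+\rangle\ge cL(A)$. Jensen's inequality and $e^x-x\ge\cosh x$ for $x\ge0$ now give
$$\langle e^{sy}\rangle\ge\langle e^{sy_+}-sy_+\rangle\ge\cosh(csL(A))\ge e^{c'sf_s(L(A))}.$$
The last step uses $\ln\cosh x\ge f(x)/3$ and $s\ge1$. Take expectations over $A$ and use (10) to obtain $K_s(c')\le\Gamma$. This completes the proof of Theorem 1(b). ∎

### E. Proof of the upper bound

We look for coordinates in which the first-order stretching averages to zero, without much increase in non-normality.

#### Geometry of the space of metrics

Let $\mathcal X$ be the space of positive Hermitian matrices of determinant one. Give it the metric that is invariant under $g\mapsto g\cdot B=B^*gB$ for $|\det B|=1$ and has $d(I,e^{2Y})=\|Y\|_F$. It is a Hadamard manifold. Thus its exponential maps do not decrease distances, and Reshetnyak's inequality holds [18]:
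$$d(x,y')^2+d(x',y)^2\le d(x,y)^2+d(x',y')^2+2d(x,x')\,d(y,y').\tag{11}$$

Fix $G$ with $|\det G|=1$, and set $g_0=G^*G$. For $g\in\mathcal X$, define
$$X_g=\exp_g^{-1}(g\cdot\tilde A),\qquad\ell_g=|X_g|,\qquad\xi_g=\exp_g^{-1}(g_0),\qquad L_g=L(g^{1/2}Ag^{-1/2}).$$
Let $\delta_g$ be the distance from $g$ to the fixed set of $\tilde A$.

In coordinates where $g=I$, we have $X_g=\frac12\ln(\tilde A^*\tilde A)$. An optimal eigenvector matrix with $|\det P|=1$ gives the fixed point $(PP^*)^{-1}$. Together with Lemma 4, this shows that
$$\ell_g\le2\delta_g\le2\sqrt N\,L_g\le C\ell_g.\tag{12}$$

Let $h$ be the fixed point nearest to $g$. It is equidistant from $g_0$ and $g_0\cdot\tilde A^{-1}$. Apply (11) with $(x,x',y,y')=(g,h,g_0,g_0\cdot\tilde A^{-1})$ to get
$$d(g\cdot\tilde A,g_0)^2-d(g,g_0)^2\le2\delta_g\ell_{g_0}\le C_1\ell_g\ell_{g_0},$$
where we take $C_1\ge1$. Since $d(g\cdot\tilde A,g_0)\ge|X_g-\xi_g|$, it follows that
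$$2\langle X_g,\xi_g\rangle\ge\ell_g(\ell_g-C_1\ell_{g_0}).\tag{13}$$

#### A one-step estimate

Work in coordinates where $g=I$, and write $X=X_g$ and $\ell=\ell_g$. For a unit vector $v$, Lemma 4 and (12) give
$$y:=\ln(|Av|/\rho)\le\tfrac12\ln(v^*e^{2X}v)+Cf(\ell)\le v^*Xv+C_2f(\ell).$$
Put $b=1+C_2$ and $e_s(x)=(e^{sx}-1)/s$, with $e_0(x)=x$. Define
$$\chi(\ell)=e_s(bf_s(\ell)),\qquad a(\ell)=\frac{\chi(\ell)}{b(1+s)\ell^2},\qquad a(0)=1.$$
The ratio $\chi(\ell)/\ell$ is nondecreasing. We claim that
$$e_s(y)\le a(\ell)\,v^*Xv+C\chi(\ell).\tag{14}$$

If $(1+s)\ell\ge1$, then $y\le b\ell=bf_s(\ell)$ and $a(\ell)\ell\le\chi(\ell)$, so (14) holds.

If $(1+s)\ell\le1$, Taylor expansion gives
$$e_s(v^*Xv+C_2\ell^2)\le v^*Xv+C(1+s)\ell^2,\qquad|a(\ell)-1|\le Cs\ell.$$
In this case $(1+s)\ell^2\le\chi(\ell)$, and (14) follows again.

#### Removing the first-order term

Let $H=\mathbb E\chi(2C_1\ell_{g_0})$. We will prove
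$$e_s(\gamma_s-\ln\rho)\le CH,\tag{15}$$
and may assume $H<\infty$. For $\varepsilon>0$, consider the vector field
$$\mathcal V(g)=\mathbb E[a(\ell_g)X_g]+\varepsilon\xi_g.$$
It is continuous by dominated convergence. Indeed, $\ell_g\le\ell_{g_0}+2d(g,g_0)$, so the integrand is locally bounded by a multiple of $1+\chi(\ell_{g_0})$.

Monotonicity of $\chi(\ell)/\ell$ gives
$$\chi(\ell)\,C_1\ell_{g_0}/\ell\le\tfrac12\chi(\ell)+\tfrac12\chi(2C_1\ell_{g_0}).$$
With (13), this yields
$$\langle\mathcal V(g),\xi_g\rangle\ge\frac{\mathbb E\chi(\ell_g)-H}{4b(1+s)}+\varepsilon|\xi_g|^2.$$
So $\mathcal V$ points inward on a large sphere about $g_0$, and Brouwer's theorem gives a zero $g$. At this zero, $\mathbb E\chi(\ell_g)\le H$ and $\varepsilon|\xi_g|^2\le H$. Therefore
$$\big|\mathbb E[a(\ell_g)X_g]\big|=\varepsilon|\xi_g|\le\sqrt{\varepsilon H}.$$

By (14), $\mathbb Ee_s(y)\le\sqrt{\varepsilon H}+CH$ for every vector of unit length in the metric $g$. Iterate this bound using independence. To pass from vectors to operator norms, sum over a basis when $s>0$, and use (3) when $s=0$. Letting $\varepsilon\to0$ proves (15).

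Finally, $Ce_s(x)\le e_s(Cx)$ for $C\ge1$ and $x\ge0$. Hence (12) and (15) give
$$e_s(\gamma_s-\ln\rho)\le\mathbb E\,e_s\big(C'f_s(L(GAG^{-1}))\big).$$
Inverting $e_s$ and taking the infimum over $G$ proves Theorem 1(a). ∎

#### Isotropic laws

The fixed set of $\tilde A$ is convex, so
$$\Phi(g)=\mathbb E\Big[\sqrt{1+\delta_g^2}-1\Big]$$
is geodesically convex. By (12), it is comparable to $\mathbb Ef(L_g)$. For an isotropic law, $\Phi$ is invariant under $U(N)$ or $O(N)$. Both groups act irreducibly on $\mathbb C^N$, so $I$ is their only fixed point in $\mathcal X$ and is the barycenter of every orbit. Jensen's inequality on Hadamard manifolds [18] gives $\Phi(I)\le\Phi(g)$ for all $g$. This proves (2). ∎
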